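\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rb}{\overline{\rho}}
\renewcommand{\thesubsection}{\arabic{subsection}}
\date{}
\begin{document}

\begin{flushleft}
{\Large\textbf{How densely can pinwheels be packed?\\
Bounds and extremal layouts for visual cortical planforms}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Near the onset of pattern formation, models of the visual cortex describe the orientation map by a planform, a finite sum of plane waves of one wavelength $\Lambda$. In the coordinated optimization models of Reichl et al., the richest of these maps are hexagonal crystals with $\rho=3\sqrt3\approx5.2$ pinwheels per area $\Lambda^2$. We ask whether this is the densest packing that a planform permits, counting pinwheels as simple zeros. The hexagonal crystals are densest among planforms with three pairs of wavevectors, but not beyond. Our main result is that every planform with rationally independent wavevectors satisfies $\rho\le4\sqrt2\approx5.66$, whatever the number of its modes and whatever their amplitudes. An octagonal quasicrystal attains this value. The factor $\sqrt2$ is the Grothendieck constant of the plane. Resonances among the wavevectors allow denser layouts. If all resonances derive from triads, the supremum of $\rho$ lies between $6$ and $6.0014$, and a dodecagonal quasicrystal has $\rho=6$. For arbitrary resonances and $n\ge2$ pairs of wavevectors, classical root counting gives $\rho\le2n\sin(\pi/n)<2\pi$. We prove that this bound is sharp exactly for $n=2,3,4,6$. The supremum over all planforms, which thus lies between $6$ and $2\pi$, is not determined here.

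\section*{Author Summary}
The orientation map of the visual cortex contains points, called pinwheels, at which all preferred orientations meet. Their number per hypercolumn is a standard test for theories of cortical architecture. It is usually calculated for one model at a time. Here we ask how large it can be in any model whose maps are sums of waves of a single wavelength. One might expect that more waves can always carry more pinwheels. We show that without resonances among the waves this is false: four standing waves already reach the limit. If waves may resonate in groups of three, as they do in hexagonal patterns, six standing waves come within 0.03\% of the limit. Both layouts are obtained by laying one grid of straight lines over another, and both are denser than the hexagonal pinwheel crystals.

\section*{Introduction}
Orientation preference (OP) in the visual cortex of primates and carnivores is organized around point singularities, the pinwheels \cite{Bonhoeffer}. Their number $\rho$ per squared column spacing is close to $\pi$ in distantly related species \cite{Kaschube10}. The same value is the expected density in isotropic Gaussian fields of a single wavelength \cite{WolfGeisel,BerryDennis}. It also bounds the average density of the essentially complex planforms of long-range interaction models in the limit of many modes \cite{Kaschube08}.

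Other optimization principles select much denser layouts. Reichl and coworkers analyzed OP maps coupled to ocular dominance (OD) maps \cite{Reichl09,ReichlI}. They found rhombic pinwheel crystals (rPWCs) with $\rho=4\sin\alpha$, where $\alpha$ is the angle between the wavevectors. They also found several hexagonal pinwheel crystals (hPWCs). Three of their four coupling energies stabilize hPWCs with six pinwheels per unit cell, or $\rho=3\sqrt3$, although the positions of the pinwheels depend on the energy. None gives more. Rhombic and hexagonal crystals also occur in the elastic net model \cite{Keil}. The recurrence of one largest value suggests a geometric limit and leads to three questions.
i) Is $3\sqrt3$ the largest density that a planform can have?
ii) Does the attainable density keep growing as modes are added?
iii) How much is gained when resonances lock the phases of the modes?

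Counting complex instead of real zeros gives a first bound. By the theorems of Kushnirenko and Bernstein \cite{Kushnirenko,Bernstein} and their extension to exponential sums \cite{Kazarnovskii}, the density of complex zeros is governed by the area of the polygon spanned by the wavevectors. This bound increases with the number of modes and tends to $2\pi$. It does not say how many of the zeros can be real.

Our approach is to keep the amplitudes of a planform fixed and to move its wavevectors. The density at the original wavevectors is the value of a quadratic form, and root counting constrains this form at every other position that preserves the resonances. We first set up this formalism and construct dense layouts. We then derive the sharp bound $4\sqrt2$ for non-resonant planforms and a nearly sharp bound for planforms with triad resonances. Finally we determine the numbers of modes for which the root counting bound is sharp. One technical lemma is proved in the Methods.

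\section*{Results}
\subsection{Planforms, resonances, and phase ensembles}\label{sec:setup}
We measure lengths such that $\Lambda=2\pi$ and identify vectors in the plane with complex numbers. A dot denotes the Euclidean scalar product. A \textit{planform of order} $n\ge2$ is a field
\begin{equation}\label{eq:planform}
z(\x)=\sum_{j=1}^n\left(A_je^{\imath k_j\cdot\x}+A_{j^-}e^{-\imath k_j\cdot\x}\right),\qquad k_j=e^{\imath\alpha_j},
\end{equation}
with pairwise non-parallel wavevectors $k_j$. The complex amplitudes are arbitrary and may vanish. The preferred orientation is $\frac12\arg z$. By a \textit{pinwheel} we mean a simple zero, that is, a zero at which $\nabla\operatorname{Re}z$ and $\nabla\operatorname{Im}z$ are linearly independent. Degenerate zeros are not counted. The pinwheel density is
\begin{equation}\label{eq:density}
\rho(z)=\lim_{s\to\infty}\frac{\Lambda^2}{\pi s^2}\,\#\{\text{pinwheels with }|\x|<s\}.
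\end{equation}

A \textit{resonance} is a vector $m\in\mathbb Z^n$ with $\sum_jm_jk_j=0$, and $\sum_j|m_j|$ is its length. A \textit{triad} is a resonance of the form $\pm k_a\pm k_b\pm k_c=0$. We call a planform \textit{non-resonant} if its only resonance is $m=0$. We call it \textit{triadic} if all its resonances lie in the linear span of its triads. Non-resonant planforms are thus included among the triadic ones.

Let $R$ be any set of resonances of $k=(k_1,\dots,k_n)$. The phase shifts that respect $R$ form the space
\[
\mathfrak h_R=\Big\{\xi\in\mathbb R^n:\ \sum_jm_j\xi_j=0\text{ for all }m\in R\Big\}.
\]
Its image $H_R$ in $(\mathbb R/2\pi\mathbb Z)^n$ is a torus. A configuration of vectors $p=(p_1,\dots,p_n)\in\mathbb C^n$ is \textit{admissible} if $\sum_jm_jp_j=0$ for all $m\in R$. The $p_j$ may have any lengths and may coincide. The admissible configurations form a complex vector space containing $k$. We put
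\[
Z(\theta)=\sum_{j=1}^n\left(A_je^{\imath\theta_j}+A_{j^-}e^{-\imath\theta_j}\right),\qquad
z_{\theta,p}(\x)=Z(\theta_1+p_1\cdot\x,\dots,\theta_n+p_n\cdot\x).
\]
Let $N(\theta,p)$ be the number of simple zeros of $z_{\theta,p}$ in $[0,1)^2$. The mean density of the phase ensemble is
\begin{equation}\label{eq:mean}
\rb_R(p)=4\pi^2\int_{H_R}N(\theta,p)\,d\theta ,
\end{equation}
where $d\theta$ is the uniform probability measure on $H_R$.

\begin{lemma}\label{lem}
(a) The function $\rb_R$ is continuous on the admissible configurations, and $\rb_R(tp)=t^2\rb_R(p)$ for $t>0$. There is a real antisymmetric matrix $(\ell_{ij})$ such that the quadratic form
\[
Q(p)=\frac12\sum_{i,j}\ell_{ij}\operatorname{Im}(\overline p_ip_j)=\sum_{i,j}\ell_{ij}\operatorname{Re}p_i\operatorname{Im}p_j
\]
satisfies $Q(k)=\rb_R(k)$, and $|Q(p)|\le\rb_R(p)$ for all admissible $p$.

(b) The limit in Eq.~(\ref{eq:density}) exists. It equals $\rb_R(k)$ if $R$ spans all resonances of $k$.

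(c) Every sequence of planforms of order $n$ has a subsequence $z^{(\nu)}$ for which there is a subgroup $R\subset\mathbb Z^n$ with the following properties. Each $m\in R$ is a resonance of all $z^{(\nu)}$, each $m\notin R$ is a resonance of only finitely many, and
\[
\rho(z^{(\nu)})-\rb^{(\nu)}_R(k^{(\nu)})\to0 .
\]
Here $\rb^{(\nu)}_R$ is formed with the amplitudes of $z^{(\nu)}$.
\end{lemma}
\noindent For the proof, see Methods.

\subsection{The wavevector polygon bounds the density}\label{sec:area}
Let $S(p)$ be twice the area of the convex hull of $\pm p_1,\dots,\pm p_n$. We use the theorem of Kushnirenko and Bernstein in the following form \cite{Kushnirenko,Bernstein}. If the exponents of two Laurent polynomials in two variables lie in a convex lattice polygon $P$, then the polynomials have at most $2\operatorname{area}(P)$ isolated common zeros in $(\mathbb C\setminus\{0\})^2$.

Suppose that $p$ is admissible and that all $p_j$ have integer coordinates. Then $\operatorname{Re}z_{\theta,p}$ and $\operatorname{Im}z_{\theta,p}$ are Laurent polynomials in $e^{\imath x_1}$ and $e^{\imath x_2}$ with exponents $\pm p_j$. A simple real zero is an isolated complex zero. Each period cell $[0,2\pi)^2$ therefore contains at most $S(p)$ pinwheels. Since the ensemble is translation invariant, $\rb_R(p)\le S(p)$.

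Both sides of this inequality are continuous and homogeneous of degree two. Admissibility is defined by linear equations with integer coefficients, so rational configurations are dense among the admissible ones. Hence
\begin{equation}\label{eq:key}
|Q(p)|\le\rb_R(p)\le S(p)\qquad\text{for all admissible }p .
\end{equation}
Taking $p=k$ gives the classical bound.

\begin{theorem}\label{thm:area}
Every planform of order $n$ satisfies
\[
\rho\le S(k)\le2n\sin(\pi/n)<2\pi .
\]
\end{theorem}
\noindent Indeed, $S(k)$ is the sum of the sines of the $2n$ angles between neighboring vectors $\pm k_j$. By strict concavity of the sine on $[0,\pi]$, it is maximal for the regular polygon and only for it.

The crystals of \cite{ReichlI} attain this bound. For $n=2$ we have $S(k)=4\sin\alpha$, the density of the rPWC. For $n=3$ let $k_j=e^{2\pi\imath j/3}$ and
\[
z=\sum_{j=1}^3k_j\sin(k_j\cdot\x)=-(\partial_1+\imath\partial_2)\sum_{j=1}^3\cos(k_j\cdot\x).
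\]
Up to symmetries this is the ipsi-center crystal of \cite{ReichlI}. Its zeros are the maximum, the two minima, and the three saddles in each cell of the hexagonal pattern. All are nondegenerate, and the cell has area $2\Lambda^2/\sqrt3$, so $\rho=3\sqrt3=S(k)$. No choice of coupling energy can therefore produce a denser planform from three pairs of modes.

\subsection{Layouts denser than the hexagonal crystals}\label{sec:grids}
We use two real planforms whose zero sets consist of straight lines:
\begin{align*}
u_\square(\x)&=\sin x_1+\sin x_2=2\sin\frac{x_1+x_2}2\,\cos\frac{x_1-x_2}2,\\
u_\triangle(\x)&=\sum_{j=1}^3\sin(k_j\cdot\x)=-4\prod_{j=1}^3\sin\frac{k_j\cdot\x}2,\qquad k_j=e^{2\pi\imath j/3}.
\end{align*}
The first vanishes on two perpendicular families of lines with spacing $\Lambda/\sqrt2$. The second vanishes on three families with spacing $\Lambda$. In both cases the gradient is nonzero on the lines, except at the vertices of the grid. We take one copy as the real part and a rotated and shifted copy as the imaginary part:
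\begin{equation}\label{eq:grids}
z_\square(\x)=u_\square(\x)+\imath\,u_\square(e^{-\imath\varphi}\x+\mathbf a),\qquad
z_\triangle(\x)=u_\triangle(\x)+\imath\,u_\triangle(e^{-\imath\varphi}\x+\mathbf a).
\end{equation}
Here $0<\varphi<\pi/2$ for $z_\square$ and $0<\varphi<\pi/3$ for $z_\triangle$. These are planforms of order four and six.

For all shifts $\mathbf a$ outside a countable union of lines, no vertex of one grid lies on the other grid. We fix such a shift. Every crossing of the two grids is then a pinwheel. Two families of lines with spacing $d$ that meet at an angle $\beta$ have $|\sin\beta|/d^2$ crossings per unit area. Summing over pairs of families gives
\begin{align}
\rho(z_\square)&=4(\sin\varphi+\cos\varphi)=4\sqrt2\,\sin\left(\varphi+\tfrac\pi4\right),\label{eq:rhosq}\\
\rho(z_\triangle)&=3\left[\sin\varphi+\sin\left(\tfrac\pi3-\varphi\right)+\sin\left(\tfrac\pi3+\varphi\right)\right]=6\sin\left(\varphi+\tfrac\pi3\right).\label{eq:rhotri}
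\end{align}

We refer to $z_\square$ with $\varphi=\pi/4$ as the \textit{octagonal pinwheel quasicrystal}. It has $\rho=4\sqrt2$. Its wavevectors are the eighth roots of unity, which span a space of dimension four over $\mathbb Q$, so it is non-resonant.

We refer to $z_\triangle$ with $\varphi=\pi/6$ as the \textit{dodecagonal pinwheel quasicrystal}. It has $\rho=6$. The twelfth roots of unity also span a space of dimension four. Its resonances thus have rank two and are spanned by its two triads, so it is triadic.

Periodic layouts come arbitrarily close to both values. The field $z_\square$ is periodic if $e^{\imath\varphi}\in\mathbb Q(\imath)$, and $z_\triangle$ is periodic if $e^{\imath\varphi}\in\mathbb Q(\imath\sqrt3)$. Both sets of angles are dense. The choices $e^{\imath\varphi}=(4+3\imath)/5$ and $e^{\imath\varphi}=(13+3\sqrt3\,\imath)/14$ give pinwheel crystals with $\rho=28/5$ and $\rho=24\sqrt3/7\approx5.94$, respectively.

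\subsection{Non-resonant planforms}\label{sec:nonres}
The bound of Theorem~\ref{thm:area} keeps growing beyond $n=4$. Without resonances the attainable density does not.

\begin{theorem}\label{thm:nonres}
Every non-resonant planform, of any order and with any amplitudes, satisfies
\[
\rho\le4\sqrt2 ,
\]
with equality for the octagonal pinwheel quasicrystal. For an arbitrary planform the same bound holds for the mean density over independent uniform phase shifts $\theta_1,\dots,\theta_n$.
\end{theorem}

The proof uses Krivine's theorem that the real Grothendieck constant in dimension two equals $\sqrt2$ \cite{Krivine}. It states that for every real matrix $(\ell_{ij})$ of any size, and all vectors $a_i,b_j\in\mathbb R^2$ of length at most one,
\begin{equation}\label{eq:krivine}
\sum_{i,j}\ell_{ij}\,a_i\cdot b_j\le\sqrt2\max_{\epsilon_i,\epsilon'_j=\pm1}\ \sum_{i,j}\ell_{ij}\,\epsilon_i\epsilon_j' .
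\end{equation}

\begin{proof}
Take $R=\{0\}$, so that every configuration is admissible. Given signs $\epsilon_j,\epsilon_j'$, move the wavevectors to the points $p_j=\epsilon_j+\imath\epsilon_j'$. These are corners of a square of area four. Eq.~(\ref{eq:key}) gives
\[
\sum_{i,j}\ell_{ij}\,\epsilon_i\epsilon'_j=Q(p)\le8 .
\]
Since $\operatorname{Im}(\overline k_ik_j)=(\imath k_i)\cdot k_j$, Eq.~(\ref{eq:krivine}) yields
\[
\rb_R(k)=Q(k)=\frac12\sum_{i,j}\ell_{ij}\,(\imath k_i)\cdot k_j\le\frac12\cdot\sqrt2\cdot8=4\sqrt2 .
\]
For a non-resonant planform, $\rho=\rb_R(k)$ by Lemma~\ref{lem}(b). The case of equality was computed in Eq.~(\ref{eq:rhosq}).
\end{proof}

\subsection{Planforms with triad resonances}\label{sec:triads}
The dodecagonal quasicrystal exceeds $4\sqrt2$. The proof above does not apply to it because three corners of a square cannot sum to zero. We therefore replace the square by a hexagon and adapt the averaging over harmonics on which Krivine's proof rests.

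\begin{theorem}\label{thm:triads}
Every triadic planform, of any order and with any amplitudes, satisfies
\[
\rho\le\rho_*:=\frac{3\sqrt3}{648\,(2-\sqrt3)/\pi^4-11/12}<6.0014 .
\]
The dodecagonal pinwheel quasicrystal is triadic and has $\rho=6$. For an arbitrary planform the bound $\rho_*$ holds for the mean density over the phase shifts that respect its triads.
\end{theorem}

\begin{proof}
Let $R$ be the set of triads. By Lemma~\ref{lem} it suffices to show $Q(k)\le\rho_*$. Let $M$ be the set of integers congruent to $1$ modulo $6$. It is closed under multiplication.

Three unit vectors sum to zero exactly when their angles differ by $\pm2\pi/3$. For $r\in M$ the map $w\mapsto w^r$ preserves these differences and commutes with $w\mapsto-w$. The configuration $(k_1^r,\dots,k_n^r)$ is therefore admissible. We put
\[
\lambda_r=Q(k_1^r,\dots,k_n^r),\qquad\lambda_*=\sup_{r\in M}|\lambda_r| .
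\]
Then $\lambda_1=Q(k)$, and $\lambda_*\le2\pi$ by Eq.~(\ref{eq:key}).

Next we define a path $\gamma$ along the regular hexagon with corners $e^{\imath\pi l/3}$, which rests at a corner for half of the time. Let $\gamma(\alpha)=1$ for $|\alpha|\le\pi/12$. On $[\pi/12,\pi/4]$ let it move at constant speed from $1$ to $e^{\imath\pi/3}$. Extend it by $\gamma(\alpha+\pi/3)=e^{\imath\pi/3}\gamma(\alpha)$. This symmetry implies
\[
\gamma(\alpha)=\sum_{m\in M}c_me^{\imath m\alpha}.
\]
On the interval $|\alpha-\pi/6|<\pi/12$ the velocity is $\gamma'=(6/\pi)\,\imath e^{\imath\pi/6}$. For $m\in M$ the six edges contribute equally to the Fourier coefficient of $\gamma'$, so
\[
\imath mc_m=\frac6{2\pi}\cdot\frac6\pi\,\imath e^{\imath\pi/6}\int_{\pi/12}^{\pi/4}e^{-\imath m\alpha}d\alpha,
\qquad|c_m|=\frac{36}{\pi^2}\,\frac{|\sin(m\pi/12)|}{m^2}.
\]
In particular the series converges absolutely. The mean of $|\gamma|^2$ is $1$ at the corners and $5/6$ along an edge. Using Parseval's identity and $\sin^2(\pi/12)=(2-\sqrt3)/4$, we get
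\begin{equation}\label{eq:power}
\sum_{m\in M}|c_m|^2=\frac{11}{12},\qquad|c_1|^2=\frac{324\,(2-\sqrt3)}{\pi^4}=0.891246\ldots
\end{equation}

For $r\in M$ and $t\in\mathbb R$ consider
\[
p_j(t)=\gamma(r\alpha_j+t)=\sum_{m\in M}c_me^{\imath mt}\,k_j^{mr}.
\]
This configuration is admissible, being a convergent sum of admissible ones. It lies in the hexagon, which has area $3\sqrt3/2$. Hence $|Q(p(t))|\le3\sqrt3$ by Eq.~(\ref{eq:key}). Averaging $\overline{p_i(t)}\,p_j(t)$ over $t$ removes all products of different harmonics, and we obtain
\[
\Big|\sum_{m\in M}|c_m|^2\lambda_{mr}\Big|\le3\sqrt3\qquad\text{for all }r\in M .
\]
We isolate the term $m=1$ and use Eq.~(\ref{eq:power}):
\[
|c_1|^2|\lambda_r|\le3\sqrt3+\left(\tfrac{11}{12}-|c_1|^2\right)\lambda_* .
\]
Taking the supremum over $r$ gives $\left(2|c_1|^2-\frac{11}{12}\right)\lambda_*\le3\sqrt3$. The factor on the left equals $0.865826\ldots$, so $Q(k)\le\lambda_*\le\rho_*=6.00137\ldots$
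\end{proof}

At a fixed order, Theorems~\ref{thm:nonres} and~\ref{thm:triads} are insensitive to long resonances. They therefore also constrain periodic maps whose wavevectors have no short resonances other than those derived from triads.

\begin{corollary}
For every $n$ and $\varepsilon>0$ there is an $L$ such that the following holds for planforms of order $n$. If there is no nonzero resonance of length at most $L$, then $\rho\le4\sqrt2+\varepsilon$. If all resonances of length at most $L$ lie in the span of the triads, then $\rho\le\rho_*+\varepsilon$.
\end{corollary}

\begin{proof}
Otherwise take counterexamples with $L\to\infty$ and apply Lemma~\ref{lem}(c). In the first case $R=\{0\}$. In the second case, there are only finitely many possible triads, so for large $\nu$ all triads of $z^{(\nu)}$ belong to $R$. They span $R$ once $L$ exceeds the lengths of a finite set of generators. The ensemble statements of Theorems~\ref{thm:nonres} and~\ref{thm:triads} then give a contradiction.
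\end{proof}

\subsection{Arbitrary resonances: a crystallographic restriction}\label{sec:restriction}
Let $\rho_n$ be the supremum of $\rho$ over all planforms of order $n$, with no condition on their resonances.

\begin{theorem}\label{thm:restriction}
For $n\ge2$, the equality $\rho_n=2n\sin(\pi/n)$ holds if and only if $n\in\{2,3,4,6\}$. In these cases the supremum is attained, and
\[
\rho_2=4,\qquad\rho_3=3\sqrt3,\qquad\rho_4=4\sqrt2,\qquad\rho_6=6 .
\]
\end{theorem}

\begin{proof}
The four values are attained by the square rPWC, the ipsi-center hPWC, and the two quasicrystals.

For any other $n$ there are more than two residues modulo $n$ that are coprime to $n$. Choose $g$ coprime to $n$ with $g\not\equiv\pm1\pmod n$. Adding $n$ if necessary, we may take $g$ odd, and thus coprime to $2n$. We have $|\sin(g\pi/n)|>\sin(\pi/n)$. Changing the sign of $g$ if necessary, we obtain
\begin{equation}\label{eq:star}
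\sin(g\pi/n)+\sin(\pi/n)<0 .
\end{equation}

Suppose that planforms $z^{(\nu)}$ of order $n$ have densities tending to $2n\sin(\pi/n)$. The regular polygon is the only maximizer of $S$. After rotating and relabeling modes we may therefore assume $k_j^{(\nu)}\to k_j=\zeta^j$, with $\zeta=e^{\imath\pi/n}$. We pass to the subsequence and the group $R$ of Lemma~\ref{lem}(c). Each $m\in R$ satisfies $\sum_jm_j\zeta^j=0$ in the limit. Since $\zeta^g$ is a Galois conjugate of $\zeta$, the configuration $q_j=\zeta^{gj}$ is admissible for $R$ as well.

Let $Q^{(\nu)}$ be the form of Lemma~\ref{lem}(a) for $z^{(\nu)}$ and $R$. For $\tau>0$, the parallelogram identity and Eq.~(\ref{eq:key}) give
\begin{align}
\rb^{(\nu)}_R(k^{(\nu)})
&=\tfrac12Q^{(\nu)}(k^{(\nu)}+\tau q)+\tfrac12Q^{(\nu)}(k^{(\nu)}-\tau q)-\tau^2Q^{(\nu)}(q)\nonumber\\
&\le\tfrac12S(k^{(\nu)}+\tau q)+\tfrac12S(k^{(\nu)}-\tau q)+\tau^2S(q).\label{eq:parallelogram}
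\end{align}
To evaluate the limit of the right hand side, set $p_{j+n}=-p_j$ and introduce the quadratic form
\[
B(p)=\sum_{j=1}^{2n}\operatorname{Im}(\overline p_jp_{j+1}).
\]
It equals $S(p)$ whenever $p_1,\dots,p_{2n}$ are the vertices of a convex polygon in counterclockwise order. We fix $\tau$ so small that this is the case for $p=k\pm\tau q$. The points $q_j$ run through the regular polygon in the order of a star polygon, so
\[
S(q)=2n\sin(\pi/n),\qquad B(q)=2n\sin(g\pi/n).
\]
The right hand side of Eq.~(\ref{eq:parallelogram}) therefore tends to
\[
B(k)+\tau^2B(q)+\tau^2S(q)=2n\sin\frac\pi n+2n\tau^2\left(\sin\frac{g\pi}n+\sin\frac\pi n\right).
\]
By Eq.~(\ref{eq:star}) this is less than $2n\sin(\pi/n)$. But the left hand side tends to $2n\sin(\pi/n)$ by Lemma~\ref{lem}(c), a contradiction.
\end{proof}

\subsection{Maps with several wavelengths}\label{sec:band}
Lemma~\ref{lem}, Eq.~(\ref{eq:key}), and the proof of Theorem~\ref{thm:nonres} use only $|k_j|\le1$. They apply to any finite sum of plane waves with wavelengths at least $\Lambda$. In this larger class the maximal density for rationally independent wavevectors is still $4\sqrt2$.

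With resonances, the supremum in this class is exactly $2\pi$. The upper bound is Eq.~(\ref{eq:key}). For the lower bound let $q_j=\sin(\pi/2J)\,e^{\imath\pi j/J}$ and
\[
z=\prod_{j=1}^J\sin(q_j\cdot\x+a_j)+\imath\prod_{j=1}^J\sin(q_j\cdot\x+b_j),
\]
with generic real $a_j,b_j$. The wavevectors $\sum_j\pm q_j$ lie in a regular $2J$-gon inscribed in the unit circle. Counting crossings as before gives
\[
\rho=4\sum_{i\ne j}|\operatorname{Im}(\overline q_iq_j)|=4J\sin^2\frac\pi{2J}\cot\frac\pi{2J}=2J\sin\frac\pi J\ \longrightarrow\ 2\pi .
\]

\section*{Discussion}
\textbf{Summary of results}\\
The table collects the limits on the density of simple zeros for planforms of a single wavelength.
\begin{center}
\begin{tabular}{lll}
\hline
class of planforms & supremum of $\rho$ & densest layout given here\\
\hline
order 2 & $4$ & square rPWC\\
order 3 & $3\sqrt3$ & hPWC\\
order 4 & $4\sqrt2$ & octagonal\\
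order 6 & $6$ & dodecagonal\\
non-resonant, any order & $4\sqrt2$ & octagonal\\
triadic, any order & between $6$ and $6.0014$ & dodecagonal\\
all planforms & between $6$ and $2\pi$ & dodecagonal\\
\hline
\end{tabular}
\end{center}
We have not determined the last two suprema exactly, nor $\rho_n$ for $n=5$ and $n\ge7$. By Section~\ref{sec:band}, a uniform bound below $2\pi$ for all planforms would have to use that the wavevectors lie on the critical circle and not merely inside it.

\medskip\noindent
\textbf{Comparison to previous work}\\
The densities $4\sin\alpha$ and $3\sqrt3$ were obtained in \cite{Reichl09,ReichlI} as properties of particular solutions. The value $\pi$ in \cite{WolfGeisel,BerryDennis,Kaschube08} concerns fields that are Gaussian or become so as the number of modes grows. Theorems~\ref{thm:nonres} and~\ref{thm:triads} need no such limit and no assumption on the amplitudes.

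Theorem~\ref{thm:area} is a direct application of classical root counting \cite{Kushnirenko,Bernstein,Kazarnovskii}. Lifting a quasiperiodic system to a torus in order to average over its zeros is also an established method, see \cite{Soprunova}. That expected intersection numbers are described by convex bodies in an exterior power is developed in general in \cite{Mathis}. Systems of exponential sums with only real zeros, of which Eq.~(\ref{eq:grids}) gives elementary examples, are studied in the theory of Fourier quasicrystals \cite{Alon}. Superposed line grids are familiar from de Bruijn's work on Penrose tilings \cite{deBruijn}. To our knowledge, the bounds in Theorems~\ref{thm:nonres} and~\ref{thm:triads} and the restriction in Theorem~\ref{thm:restriction} are new.

\medskip\noindent
\textbf{Why complex zeros overestimate the density}\\
The mean density of real zeros is a convex function of the bivector $\operatorname{Re}p\wedge\operatorname{Im}p$, see Eq.~(\ref{eq:integral}). The bound $S(p)$ is the area of a projection of a polytope, up to a factor. Busemann, Ewald, and Shephard discovered that such projection areas need not extend to convex functions of bivectors \cite{Busemann}, see also \cite{Burago}. The real density must lie below the convex envelope of $S$, and each of our three arguments estimates this envelope. Resonances shrink the space of admissible configurations and so weaken the constraint. The four directions of the octagonal quasicrystal are the ones that maximize the violation of the Clauser--Horne--Shimony--Holt inequality \cite{CHSH,Tsirelson}, the standard case of equality in Eq.~(\ref{eq:krivine}).

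\medskip\noindent
\textbf{Consequences for optimization models}\\
The potential of third order amplitude equations, such as those of \cite{ReichlI}, contains products of at most four modes. Four vectors on a common critical circle sum to zero only if they form two opposite pairs. For OP and OD maps of equal wavelength, the potential is therefore invariant under all joint phase shifts that respect the triads. Every stationary solution then belongs to a family of solutions of equal energy whose mean pinwheel density is below $6.0014$. This holds for any finite number of modes and any translation invariant coupling that enters at this order.

The dense layouts are themselves stationary solutions of the uncoupled OP amplitude equations of \cite{ReichlI}, taken with $n$ pairs of modes:
\[
\partial_tA_i=r_zA_i+|A_i|^2A_i-2\sum_j\left(|A_j|^2+|A_{j^-}|^2\right)A_i-2\sum_{j\ne i}A_jA_{j^-}\overline A_{i^-}.
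\]
The right hand side vanishes if $\sum_jA_jA_{j^-}=0$ and all amplitudes have squared modulus $r_z/(4n-3)$. The rPWC and the ipsi-center hPWC meet these conditions after rescaling, and so do the fields in Eq.~(\ref{eq:grids}). We make no claim about their stability.

\medskip\noindent
\textbf{Conclusions}\\
The six-pinwheel hexagonal crystals exhaust the capacity of three pairs of modes. A fourth pair raises the limit to $4\sqrt2$, and further modes raise it only through resonances. Triad resonances raise it to within $0.0014$ of six. The measured density of about $\pi$ lies well below these limits, so it cannot be explained as the densest packing compatible with a given column spacing.

\section*{Methods}
\subsection*{The mean density as an integral over the zero set}
Here we prove Lemma~\ref{lem}(a). We give $H=H_R$ the flat metric inherited from $\mathbb R^n$ and write $d$ for its dimension. Let $V$ be the set of points of $H$ at which $Z=0$ and the two-form $d\operatorname{Re}Z\wedge d\operatorname{Im}Z$ is nonzero on $\mathfrak h_R$. At $\theta\in V$, let $\omega_\theta$ be the restriction of this form to $\mathfrak h_R$, divided by its norm. The set $V$ is empty or a manifold of dimension $d-2$. In the coordinates $(\cos\theta_j,\sin\theta_j)$ it is bounded and semialgebraic, so its $(d-2)$-dimensional volume measure $\sigma$ is finite \cite{Yomdin}.

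An admissible configuration has the form $p=\xi+\imath\eta$ with $\xi,\eta\in\mathfrak h_R$. Consider the map
\[
V\times[0,1)^2\to H,\qquad(\theta,\x)\mapsto\theta-x_1\xi-x_2\eta .
\]
Its Jacobian is the area spanned by the projections of $\xi$ and $\eta$ onto the normal plane of $V$, which is $|\omega_\theta(\xi,\eta)|$. The preimages of a point $\theta'$ at which the Jacobian is nonzero correspond one to one to the simple zeros of $z_{\theta',p}$ in $[0,1)^2$. The area formula gives
\begin{equation}\label{eq:integral}
\rb_R(p)=\frac{4\pi^2}{\operatorname{vol}H}\int_V|\omega_\theta(\xi,\eta)|\,d\sigma(\theta).
\end{equation}
Continuity and homogeneity follow. Now write $k=\xi^0+\imath\eta^0$ and define
\[
\ell(\xi,\eta)=\frac{4\pi^2}{\operatorname{vol}H}\int_V\operatorname{sign}\big(\omega_\theta(\xi^0,\eta^0)\big)\,\omega_\theta(\xi,\eta)\,d\sigma(\theta).
\]
This is an antisymmetric bilinear form on $\mathfrak h_R$. We extend it to $\mathbb R^n$ by orthogonal projection and let $(\ell_{ij})$ be its matrix. Then $Q(p)=\ell(\xi,\eta)$, and Eq.~(\ref{eq:integral}) gives $Q(k)=\rb_R(k)$ and $|Q(p)|\le\rb_R(p)$.

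\subsection*{Uniform averaging of the pinwheel count}
The count $N$ is discontinuous, so averaging it requires some care. We show the following. If probability measures $\mu_\nu$ on a fixed torus $H$ converge weakly to the uniform measure, then
\begin{equation}\label{eq:uniform}
\int_HN(\theta,p)\,d\mu_\nu(\theta)-\int_HN(\theta,p)\,d\theta\ \to\ 0
\end{equation}
uniformly in the amplitudes and in all configurations with $|p_j|\le1$.

Rescaling $Z$ does not change $N$, so we may assume that all amplitudes have modulus at most one. We parametrize $H$ linearly by the cube $[0,1]^d$ with opposite faces identified. The condition that $\x$ is a simple zero of $z_{\theta,p}$ is then given by analytic equations and inequalities in bounded variables $(A,p,\theta,\x)$. It is thus definable in the o-minimal structure $\mathbb R_{\rm an}$. We use two standard properties of such structures \cite{vdDries}. The number of connected components is bounded in every definable family of sets. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$.

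Let $D$ be the set of $\theta$ at which $N(\cdot,p)$ is not locally constant. Since simple zeros are isolated, the two properties give a constant $C$, independent of $A$ and $p$, for which the following holds. The count $N$ is at most $C$. The set $D$ is closed and has dimension less than $d$. Its intersection with any affine subspace has at most $C$ components.

We count the cells of a cubic grid of mesh $h$ that meet $D$ by Vitushkin's argument, see \cite{Yomdin}. First shift the grid so that no vertex lies in $D$. In a closed cell that meets $D$, choose a face of least dimension $j\ge1$ that meets $D$. The boundary of this face misses $D$. Hence the face contains a whole component of the intersection of $D$ with the $j$-plane through it. There are $O(h^{j-d})$ such planes, and each face belongs to at most $2^d$ cells. Thus $D$ meets $O(h^{1-d})$ cells. The same then holds for the unshifted grid, with a constant independent of $A$ and $p$.

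Take $1/h$ to be an integer. On all but $O(h^{1-d})$ of the $h^{-d}$ cells of the unshifted grid, $N$ is constant. The $\mu_\nu$-measure of each cell tends to $h^d$. The supremum over $A$ and $p$ of the error in Eq.~(\ref{eq:uniform}) therefore has upper limit $O(h)$. Letting $h\to0$ proves the claim.

\subsection*{From phase ensembles to individual planforms}
To prove Lemma~\ref{lem}(b) we may take for $R$ the group of all resonances, since $H_R$ depends only on the span of $R$. The uniform measure on $H_R$ has Fourier coefficient $1$ at $m\in R$ and $0$ at all other $m\in\mathbb Z^n$. Let $\mu_s$ be the distribution of
\[
\theta(\mathbf y)=(k_1\cdot\mathbf y,\dots,k_n\cdot\mathbf y)\in H_R
\]
for $\mathbf y$ uniform in the disk of radius $s$. Its Fourier coefficient at $m$ is the mean over the disk of a plane wave with wavevector $\sum_jm_jk_j$. This equals $1$ for $m\in R$ and tends to $0$ otherwise. Hence $\mu_s$ converges weakly to the uniform measure on $H_R$.

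The number $N(\theta(\mathbf y),k)$ counts the pinwheels of $z$ in the square $\mathbf y+[0,1)^2$. Its integral over $|\mathbf y|<s$ lies between the numbers of pinwheels in the disks of radius $s-\sqrt2$ and $s+\sqrt2$. Eq.~(\ref{eq:uniform}) now shows that the limit in Eq.~(\ref{eq:density}) exists and equals $\rb_R(k)$.

To prove Lemma~\ref{lem}(c), let $R_\nu$ be the group of all resonances of the $\nu$-th planform. By a diagonal argument we pass to a subsequence along which each $m\in\mathbb Z^n$ is either eventually in $R_\nu$ or eventually not in $R_\nu$. The vectors of the first kind form a group $R$. Like each $R_\nu$, it contains every integer vector of which it contains a nonzero multiple. It is finitely generated, so after discarding finitely many terms we have $R\subset R_\nu$ and $H_{R_\nu}\subset H_R$.

The Fourier coefficients of the uniform measures on $H_{R_\nu}$ converge to those of the uniform measure on $H_R$. Eq.~(\ref{eq:uniform}) therefore gives
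\[
\rb^{(\nu)}_{R_\nu}(k^{(\nu)})-\rb^{(\nu)}_R(k^{(\nu)})\to0 .
\]
By part (b) the first term is $\rho(z^{(\nu)})$, which completes the proof.

\end{document}
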